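\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{preexample}{Example}[section]
\newenvironment{example}[1]{\begin{preexample}[#1]\rm}{\end{preexample}}
\newenvironment{dem}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}

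\title{Controllability of Affine Control Systems on Semisimple Lie Groups with Finite Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterize the controllable affine systems on a connected semisimple Lie group with finite center. The controls are piecewise constant with arbitrary range, and the linear vector fields need not commute. A system is controllable exactly when any two points of some nonempty open set can be joined and the rank condition holds on the product of the group with the flag type of the system semigroup. If the linear vector fields generate a solvable algebra and the associated invariant system satisfies the rank condition, this amounts to controllability of the invariant system together with a strict majorization of Floquet exponents for one periodic control. We also determine, for any open subsemigroup of such a group $G$, the closed subgroups $H$ for which the semigroup is transitive on $G/H$.
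\end{abstract}

\section{Introduction}

Let $G$ be a connected semisimple Lie group with finite center and Lie algebra $\fg$. We consider the affine system
\[
	\Sigma\colon \frac{dg}{dt}=(\XC+Y)(g)+\sum_{j=1}^{m}u_j(\XC_j+Y_j)(g).
\]
Here $\XC,\XC_j$ are linear vector fields, that is, their flows consist of automorphisms, and $Y,Y_j$ are right invariant. The controls are piecewise constant with values in a nonempty set $U\subset\R^m$. All derivations of $\fg$ are inner, so $\Sigma$ can be written as $\dot g=A_ug-gB_u$ with $A_u,B_u\in\fg$. Its solutions are $a(t)\,g(0)\,b(t)^{-1}$, where $a$ and $b$ start at the identity and solve the invariant systems
\[
	\Sigma_1\colon \dot a=A_ua,\qquad\qquad \Sigma_2\colon \dot b=B_ub
\]
with the same control. The pairs $(a(t),b(t))$, $t\geq0$, form a semigroup $\SC\subset G\times G$.

Controllability of affine systems was investigated by Jurdjevic and Sallet \cite{JSa} on $\R^n$, by Kara and San Martin \cite{KS} on Heisenberg groups, and by Ayala, Da Silva and Ferreira \cite{ADF} on compact and solvable groups. For linear systems on semisimple groups, the comparison of $\Sigma$ with $\Sigma_1$ goes back to Ayala and San Martin \cite{AS} and Jouan \cite{Jo}, and control sets are studied in \cite{ADJZ}. Oliveira, Santana and Stelmastchuk \cite[Theorems 3.3 and 3.5]{OSS} carried this comparison over to affine systems with commuting linear vector fields. Their results transfer controllability between $\Sigma$ and $\Sigma_1$ once certain one-parameter subgroups are known to be reachable.

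Our main aim is a criterion valid for every $\Sigma$. The semigroup $\SC$ determines a flag manifold $\F$, its flag type. We prove in Theorem \ref{main} that $\Sigma$ is controllable if and only if
\begin{itemize}
	\item[(i)] any two points of some nonempty open set can be joined by a trajectory;
	\item[(ii)] the system induced on $G\times\F$ satisfies the rank condition at every point.
\end{itemize}
Nothing is assumed about the group generated by $\SC$, which need not be reductive or algebraic. The same criterion holds on every algebraic homogeneous space of a connected reductive algebraic group (Theorem \ref{homog}). In the proof, a fixed point of an interior element of $\SC$ supplies the noncompact directions, the flag type supplies a compact family of elements of $\SC$, and a degree argument shows that together they reach every point.

In two cases we make the criterion explicit. Say that $\Sigma_1$ {\it outruns} $\Sigma_2$ if, for some periodic control, the Floquet exponents of $\Sigma_1$ strictly majorize those of $\Sigma_2$ (see Section 4). Suppose that the linear vector fields generate a solvable algebra and that $\Sigma_1$ satisfies the rank condition. Then $\Sigma$ is controllable if and only if $\Sigma_1$ is controllable and outruns $\Sigma_2$ (Corollary \ref{solv}). So on these groups the reachability condition of \cite[Theorem 3.5]{OSS} follows from the hypotheses of that theorem, and the one of \cite[Theorem 3.3]{OSS} is a spectral inequality. If $G$ is simple and noncompact and both $\Sigma_1$ and $\Sigma_2$ satisfy the rank condition, then $\Sigma$ is controllable if and only if one of them is controllable and outruns the other (Corollary \ref{simple}). Comparable inequalities govern proper actions of discrete groups, see \cite{Be,GGKW}. We do not obtain a new test for invariant systems themselves, and we do not treat infinite centers.

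Lastly, we allow arbitrary closed isotropy groups. San Martin and Tonelli \cite{ST1,ST2} proved that if an open subsemigroup $S\subset G$ is transitive on $G/H$, then $H$ is minimal and contracting on the flag type of $S$. San Martin \cite{SM2} proved a converse for compression semigroups, under an additional assumption. Theorem \ref{closed} gives a necessary and sufficient condition for all $S$ and $H$.

Section 2 contains the properties of open semigroups that we need. In Section 3 we prove the criterion on homogeneous spaces. Section 4 applies it to affine systems and gives examples. Section 5 deals with arbitrary closed subgroups.

\section{Open Semigroups in Matrix Groups}

In this section we fix notation and find large subsets of an open semigroup. All semigroups are nonempty.

We call a subgroup of $Gl(n;\R)$ {\it algebraic} if it has finite index in its Zariski closure. Such a group is closed and has finitely many components. With each element $g$ it contains the commuting elliptic, hyperbolic and unipotent factors of the Jordan decomposition $g=g_{\rm e}g_{\rm h}g_{\rm u}$. Connected semisimple matrix groups are algebraic.

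For a connected reductive algebraic group $G$ we fix an Iwasawa decomposition $K\exp(\fa)N$, with open chamber $\fa^+$ and Weyl group $\WC$. The {\it Jordan projection} $\lambda(g)\in\cl\fa^+$ is defined by requiring that $g_{\rm h}$ be conjugate to $\exp\lambda(g)$. It is continuous in $g$. In $Sl(n;\R)$ it lists the logarithms of the moduli of the eigenvalues in decreasing order.

If a matrix Lie algebra $\fl$ is invariant under $\Ad(g)$, we write
\[
	\fl=\fl^+(g)\oplus\fl^0(g)\oplus\fl^-(g)
\]
for its splitting according to the eigenvalues of modulus $>1$, $=1$ and $<1$. The connected groups of the subalgebras $\fl^+(g)$, $\fl^0(g)$ and $\fl^{+,0}(g)=\fl^+(g)\oplus\fl^0(g)$ are denoted by $L^+(g)$, $L^0(g)$ and $L^{+,0}(g)=L^0(g)L^+(g)$.

\begin{proposition}\label{fix}
	Let a Lie group $L$ act transitively on a connected manifold $M$, and let $S\subset L$ be an open semigroup. The following are equivalent:
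	\begin{itemize}
		\item[(a)] $S$ is transitive on $M$;
		\item[(b)] every point of $M$ is fixed by an element of $S$;
		\item[(c)] $Sx_0$ and $S^{-1}x_0$ are dense for some $x_0\in M$.
	\end{itemize}
\end{proposition}
\begin{dem}
	Clearly (a) implies (b) and (c). Under (b), the open sets $Sx\cap S^{-1}x$ form a partition of $M$, so there is only one of them. Under (c), for all $x,y$ the open set $Sx$ meets $S^{-1}x_0$ and the open set $S^{-1}y$ meets $Sx_0$. Hence $y\in Sx$.
\end{dem}

\begin{proposition}\label{jordan}
	Let $G$ be a connected semisimple matrix group and $V$ an open neighborhood of $a\in G$.
	\begin{itemize}
		\item[(a)] There is $n\geq1$ with $a_{\rm h}^n\in V^n$.
		\item[(b)] If $\lambda(b)=\lambda(a)$, then $V^k$ contains a conjugate of $b^k$ for some $k\geq1$.
	\end{itemize}
\end{proposition}
\begin{dem}
	(a) The centralizer of $a_{\rm e}a_{\rm h}$ is reductive. By the Jacobson--Morozov theorem, $a_{\rm u}$ is the image of a unipotent matrix under a homomorphism of $Sl(2;\R)$ into this centralizer. So $a_{\rm u}$ is a limit of elliptic elements commuting with $a_{\rm e}$ and $a_{\rm h}$. Thus $V$ contains some $ca_{\rm h}$ with $c$ elliptic and commuting with $a_{\rm h}$. Elements of finite order are dense in the compact group generated by $c$, so we may assume $c^n=e$. Then $a_{\rm h}^n=(ca_{\rm h})^n\in V^n$.

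	(b) After a conjugation, $b_{\rm h}=a_{\rm h}$. Take an open neighborhood $V'$ of $e$ with $V'a_{\rm h}^n\subset V^n$. Then $V'a_{\rm h}^k\subset V^k$ for every positive multiple $k$ of $n$. Choose such a $k$ with $b_{\rm e}^k\in V'$. Conjugation by diagonal elements of the $Sl(2;\R)$ attached to $b$ fixes $b_{\rm e}$ and $b_{\rm h}$, and brings $b_{\rm u}$ arbitrarily close to $e$. So we can arrange that $b_{\rm e}^kb_{\rm u}^k\in V'$.
\end{dem}

The next result is a semigroup version of a theorem on linear systems due to Da Silva \cite{DS1} and Ayala and Da Silva \cite{AD}, see also \cite{DS2}. We follow their division into a solvable and a semisimple case.

\begin{proposition}\label{absorb}
	Let $L$ be a connected Lie subgroup of $Gl(n;\R)$, let $S\subset L$ be an open semigroup and let $s\in S$. If $C\subset L^{+,0}(s)$ is compact, then $Cs^k\subset S$ for all large $k$.
\end{proposition}
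\begin{dem}
	Let $Z$ be a connected Lie group such that $Z/\rad Z$ has finite center. Let $\varphi$ be an automorphism of $Z$ whose differential has only eigenvalues of modulus one. For an open neighborhood $V$ of $e$ put
	\[
		V_k=V\varphi(V)\cdots\varphi^{k-1}(V),\qquad V_\infty=\bigcup_k V_k .
	\]
	We claim that $V_\infty=Z$. Since $V_k\varphi^k(V_l)=V_{k+l}$, we have
	\begin{equation}\label{sub}
		V_\infty Z_1=V_\infty\quad\mbox{for every subgroup } Z_1\subset V_\infty \mbox{ with } \varphi(Z_1)=Z_1 .
	\end{equation}

	Suppose that $Z$ is abelian, and take a ball $B$ centered at $0$ with $\exp B\subset V$. If the convex set $\bigcup_k(B+d\varphi B+\cdots+d\varphi^kB)$ were not the whole Lie algebra, some functional $\ell\neq0$ would satisfy $\sum_k\|\ell\circ d\varphi^k\|<\infty$. This is impossible, since $d\varphi$ has no eigenvalue of modulus less than one.

	Suppose that $Z$ is semisimple. Replacing $\varphi$ by a power only shrinks $V_\infty$. So we may assume that $\varphi$ is conjugation by an element $c$. Centralizers in $Z$ have finitely many components, so we may also assume that $c$ lies in the identity component $Z_1$ of its centralizer. As $(V\cap Z_1)^k\subset V_k$, we have $Z_1\subset V_\infty$. The hyperbolic part of $\Ad(c)$ is trivial. By Proposition \ref{jordan}(a) applied in $\Ad(Z)$, the open semigroup $\bigcup_k(Vc)^k=\bigcup_kV_kc^k$ contains a central element. It therefore contains $e$ and equals $Z$. Now (\ref{sub}) gives $V_\infty=Z$.

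	Otherwise, let $Z_1$ be the closure of the last nontrivial derived subgroup of $\rad Z$. The abelian case gives $Z_1\subset V_\infty$. Induction on the dimension, applied to $Z/Z_1$, gives $V_\infty Z_1=Z$. The claim follows from (\ref{sub}).

	Semisimple matrix groups have finite center. So the claim applies to $Z=L^0(s)$, with $\varphi$ the conjugation by $s$ and $V=\{z\in Z: zs\in S\}$. Since $V_ks^k\subset S$, each $z\in L^0(s)$ satisfies $zs^k\in S$ for large $k$. If $v\in L^+(s)$, then $s^{-k}vs^k\to e$, and so
	\[
		zvs^k=(zs^{k-1})\cdot s(s^{-k}vs^k)\in S
	\]
	for large $k$. Thus the increasing open sets $Ss^{-k}$ cover $L^{+,0}(s)$, and one of them contains $C$.
\end{dem}

We now recall the flag type, from \cite{SM1} and \cite[Section 4]{ST1}. Let $T$ be an open semigroup in a connected semisimple Lie group $E$ with finite center. Then $T$ contains split regular elements, that is, conjugates of elements of $\exp\fa^+$. On each flag manifold $\F_\Theta=E/P_\Theta$, where $\Theta$ is a set of simple roots, such an element has one attracting fixed point, and its basin is an open Bruhat cell. Each $\F_\Theta$ contains a unique nonempty compact set $C_\Theta$ such that $\cl(Ty)=C_\Theta$ for all $y\in C_\Theta$. There is a set $\Theta=\Theta(T)$ with the following properties:
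\begin{itemize}
	\item[(F1)] $C_\Theta$ lies in the basin of every split regular element of $T$;
	\item[(F2)] the preimage of $C_\Theta$ in the maximal flag manifold $\F_\emptyset$ is $C_\emptyset$.
\end{itemize}
The {\it flag type} of $T$ is $\F(T)=\F_{\Theta(T)}$. Moreover,
\begin{itemize}
	\item[(F3)] $C_\emptyset=\F_\emptyset$ only if $T=E$. Hence $\F(T)$ is a point if and only if $T=E$.
\end{itemize}
We use these facts in the following form, which is essentially contained in \cite{ST1,SMS}.

\begin{proposition}\label{flag}
	Let $T$ be an open semigroup in a connected semisimple matrix group $E$, and let $t\in T$.
	\begin{itemize}
		\item[(a)] The element $t$ fixes a point $y\in\F(T)$ whose isotropy group $P_y$ contains $E^{+,0}(t)$. In particular all eigenvalues of $t$ on the tangent space at $y$ have modulus $<1$. We call $y$ the attractor of $t$.
		\item[(b)] $T$ meets the connected solvable radical $\rad P_y$.
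		\item[(c)] $\Theta(T)$ is the set of simple roots that vanish at some point of $\lambda(T)$.
	\end{itemize}
\end{proposition}
\begin{dem}
	Write $\Theta=\Theta(T)$.

	(a) By Proposition \ref{jordan}(a) and a conjugation, we may assume that $t_{\rm h}^n=\exp\xi\in T$ with $\xi\in\cl\fa^+$. Let $y$ be the origin of $\F_\Theta$. For small $\eta\in\fa^+$, the split regular element $r=\exp(\xi+\eta)$ lies in $T$. Its attractor is $y$, so $y\in C_\Theta$ by (F1). Let $\alpha$ be a simple root with $\alpha(\xi)=0$, and let $w\in K$ represent its reflection. For small $\eta$ we also have $wrw^{-1}\in T$, so $wy\in C_\Theta$. The point $wy$ is fixed by $r$ and lies in its basin. Hence $wy=y$, that is, $\alpha\in\Theta$. It follows that $P_\Theta$ contains $E^{+,0}(t)$ and the centralizer of $\xi$. The latter contains $t$.

	(b) Let $F\subset\F_\emptyset$ be the fiber over $y$, and let $z,z'\in F$. By (F2) there are $t_j\in T$ with $t_jz\to t^{-1}z'$. Then $t_jy\to y$, so there are $g_j\to e$ with $g_jt_jy=y$. For large $j$ we have $tg_jt_j\in T\cap P_y$, and $tg_jt_jz\to z'$. So all orbits of $T\cap P_y$ in $F$ are dense. As backward orbits are open, $T\cap P_y$ is transitive on $F$.

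	Let $P_0$ be the identity component of $P_y$. Taking powers and using Proposition \ref{fix}, we see that $T\cap P_0$ is also transitive on $F$. But $F$ is the maximal flag manifold of $P_0/\rad P_y$. By (F3), $T\cap P_0$ projects onto this quotient, and so it meets $\rad P_y$.

	(c) The proof of (a) shows that a simple root vanishing at a point of $\lambda(T)$ belongs to $\Theta$. An element $s\in T\cap\rad P_y$ acts trivially on the quotient of $\fp_y$ by its nilradical. So $\dim\fe^0(s)$ is at least the dimension of that quotient. This would fail if the simple roots vanishing at $\lambda(s)$ formed a proper subset of $\Theta$.
\end{dem}

\section{Transitivity on Homogeneous Spaces}

In this section $G$ is a connected reductive algebraic group, $H$ is an algebraic subgroup, and $M=G/H$ has origin $x_0$. We fix a connected Lie subgroup $L\subset G$, not necessarily closed, and a semigroup $S$ that is open in $L$.

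Let $E$ be the adjoint group of $\fl/\rad\fl$ and $\pi\colon L\to E$ the natural map. We define the {\it flag type} of $S$ by
\[
	\F(S)=\F(\pi(S)).
\]
The group $L$ acts on it through $\pi$. Let $\hat L\subset G$ be the identity component of the Zariski closure of $L$. By Chevalley's theorem, $[\hat\fl,\hat\fl]=[\fl,\fl]$ (see \cite[Section 7]{Bo}). So $\fl$ and $\hat\fl$ have the same semisimple quotient, and $\pi$ extends to $\hat L$.

We first describe what a fixed point contributes to an orbit.

\begin{proposition}\label{unstable}
	If $L$ is transitive on $M$ and $\gamma\in S\cap H$, then $G^{+,0}(\gamma)x_0\subset Sx_0$.
\end{proposition}
\begin{dem}
	All splittings refer to $\gamma$. By Proposition \ref{absorb}, $L^{+,0}x_0\subset Sx_0$. It remains to show that $L^{+,0}$ is transitive on the connected manifold $G^{+,0}x_0$. For this it suffices that
	\begin{equation}\label{rank}
		\fl^{+,0}+\Ad(p)\fh^{+,0}=\fg^{+,0}\qquad\mbox{for all } p\in G^{+,0}.
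	\end{equation}
	Since $L$ is transitive, $\fl+\Ad(p)\fh=\fg$. If $p\in G^0$, then $\Ad(p)$ preserves the splitting of $\fg$, and (\ref{rank}) follows. The set of $p$ satisfying (\ref{rank}) is open. It is invariant under conjugation by $\gamma_{\rm h}$, because $\Ad(\gamma_{\rm h})$ preserves every $\Ad(\gamma)$-invariant subspace. For every $p\in G^{+,0}$, the sequence $\gamma_{\rm h}^{-k}p\gamma_{\rm h}^k$ converges to a point of $G^0$. This proves (\ref{rank}).
\end{dem}

The flag type contributes a coset of a compact group. For Lie semigroups in semisimple groups such cosets were found by San Martin and Santana \cite{SMS}.

\begin{proposition}\label{coset}
	Let $y\in\F(S)$ be the attractor of an element of $\pi(S)$, and let $Q$ be the identity component of the isotropy group of $y$ in $\hat L$. There are a Levi subalgebra $\fm$ of $\fq$, a maximal compact subgroup $K_\fm$ of its connected group, and $s\in S$ such that
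	\[
		\pi(s)\in\rad P_y,\qquad K_\fm s\subset S,\qquad K_\fm s^{-1}\subset S^{-1}.
	\]
\end{proposition}
\begin{dem}
	By Proposition \ref{flag}(b) there is $s\in S$ with $\pi(s)\in\rad P_y$. The map $\Ad(s)$ preserves $\fq$ and is trivial on $\fq/\rad\fq=\fp_y/\rad\fp_y$. So the subalgebra $\fq^0(s)$ projects onto this quotient, and it contains a Levi subalgebra $\fm$ of $\fq$. Since $\fm=[\fm,\fm]\subset\fl$, we have $\fm\subset\fl^0(s)=\fl^0(s^{-1})$. Apply Proposition \ref{absorb} to $S$ and to $S^{-1}$, and replace $s$ by a large power.
\end{dem}

The following topological fact joins the two contributions.

\begin{proposition}\label{degree}
	Let $Q\subset G$ be a connected algebraic subgroup that is transitive on $M$, and let $K_Q$ be a maximal compact subgroup of $Q$. Let $\Omega$ be a closed manifold and $f\colon\Omega\to G$ a continuous map, homotopic in $G$ to a surjective submersion $f_0\colon\Omega\to K_Q$. Then $f(\Omega)Dx_0=M$ for every conjugate $D$ of $\exp(\fa)N$.
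\end{proposition}
\begin{dem}
	We use a theorem of Mostow \cite{Mo2}. If $H$ is a closed subgroup with finitely many components in a connected Lie group $G$, there are maximal compact subgroups $K_H\subset K$ of $H$ and $G$ such that $G/H$ is a $K$-equivariant bundle over $K/K_H$ with Euclidean fibers, and one $K$-orbit is a section. Let $\rho\colon M\to K/K_H$ be the projection. It is a homotopy equivalence.

	Apply the same theorem to $M=Q/(Q\cap H)$. It shows that $K_Q$ has an orbit whose inclusion in $M$ is a homotopy equivalence. The same holds for every conjugate of $K_Q$ in $G$. Choose a conjugate $K_1\subset K$, and let $O$ be such an orbit of $K_1$. Then $\rho\colon O\to K/K_H$ is a homotopy equivalence of closed connected manifolds, so it is onto. Therefore $K_1$ is transitive on $K/K_H$, that is, $K=K_HK_1$.

	Since $G$ is connected, we may conjugate $f_0$ and assume that its image is $K_1$. The map
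	\[
		p\colon\Omega\times K_H\to K,\qquad p(\omega,k)=k^{-1}f_0(\omega),
	\]
	is a surjective submersion of closed manifolds, hence a fiber bundle. The decomposition $G=KD$ defines a continuous retraction $\kappa\colon G\to K$ with $g\in\kappa(g)D$. Fix $g\in G$ and put
	\[
		\Phi(\omega,k)=k^{-1}\kappa\left(g^{-1}f(\omega)\right).
	\]
	This map is homotopic to $p$. Lifting the homotopy gives $\Phi=p\circ\Psi$, where $\Psi$ is a self-map of $\Omega\times K_H$ homotopic to the identity. On each component $\Psi$ has degree one modulo two. So $\Psi$ is onto, and so is $\Phi$.

	Choose $(\omega,k)$ with $\Phi(\omega,k)=e$. Then $gk\in f(\omega)D$, and $gx_0=gkx_0$ lies in $f(\omega)Dx_0$.
\end{dem}

We can now prove the general criterion.

\begin{theorem}\label{homog}
	Let $G$ be a connected reductive algebraic group, $H$ an algebraic subgroup, and $S$ an open semigroup in a connected Lie subgroup $L$ of $G$. Then $S$ is transitive on $M=G/H$ if and only if
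	\begin{itemize}
		\item[(i)] some element of $S$ has a fixed point in $M$, and
		\item[(ii)] $L$ is transitive on $M\times\F(S)$.
	\end{itemize}
\end{theorem}
\begin{dem}
	Assume (i) and (ii). After moving the origin, there is $\gamma\in S\cap H$. Let $y$ be the attractor of $\pi(\gamma)$, and take $Q$, $\fm$, $K_\fm$ and $s$ from Proposition \ref{coset}. The group $Q$ is algebraic and contains $\gamma_{\rm h}$. It is transitive on $M$, by (ii) and the connectedness of $M$.

	By \cite{Mo1}, $Q$ is the semidirect product of a maximal reductive subgroup with its unipotent radical, and every fully reducible subgroup of $Q$ lies in a conjugate of the first factor. Choose a maximal reductive subgroup $Q_r$ whose algebra contains $\fm$. Let $\T$ be the maximal compact subgroup of the connected center of $Q_r$. Then $K_\fm\T$ is a maximal compact subgroup of $Q$. Choose $q\in Q$ with $\gamma_{\rm h}\in qQ_rq^{-1}$. The torus $q\T q^{-1}$ commutes with $\gamma_{\rm h}$, so it lies in $G^0(\gamma)$. Also, $G^{+,0}(\gamma)$ contains a conjugate $D$ of $\exp(\fa)N$. Propositions \ref{unstable} and \ref{coset} give
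	\[
		Sx_0\supset K_\fm\,s\,G^{+,0}(\gamma)x_0\supset K_\fm\,s\,q\T q^{-1}Dx_0 .
	\]
	The map $(k,t)\mapsto ksqtq^{-1}$ on $K_\fm\times\T$ is homotopic in $G$ to $(k,t)\mapsto kt$. By Proposition \ref{degree}, $Sx_0=M$. The same argument applies to $S^{-1}$, $\gamma^{-1}$ and $s^{-1}$, with the same $Q$, $K_\fm$, $\T$ and $q$. So $S^{-1}x_0=M$, and $S$ is transitive.

	Conversely, let $S$ be transitive. Then there is $\gamma\in S\cap H$, which gives (i). For (ii) we must show that $J=L\cap H$ is transitive on $\F=\F(S)$.

	We first show, as in \cite{ST2}, that all $J$-orbits in $\F$ are dense. Since $S^{-1}$ is transitive on $L/J$, we have $JgS=L$ for every $g\in L$. Let $C\subset\F$ be the compact $S$-invariant set in (F1), and let $O\subset\F$ be open and nonempty. By (F1) there is $g\in L$ with $gC\subset O$. Then
	\begin{equation}\label{minimal}
		\F=LC=JgSC\subset JO,
	\end{equation}
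	so every $J$-orbit meets $O$.

	Let $y$ be the attractor of $\pi(\gamma)$. Its orbit under the algebraic group $\hat L\cap H$ is semialgebraic and dense, hence open. So the $\gamma$-equivariant map $\hat\fl\cap\fh\to T_y\F$ is onto. By Proposition \ref{flag}(a), its restriction to $(\hat\fl\cap\fh)^-(\gamma)$ is still onto. This subspace lies in $\fl\cap\fh$, because $\Ad(\gamma)$ is trivial on $\hat\fl/\fl$. Thus $Jy$ is open. It meets every $J$-orbit, so $Jy=\F$.
\end{dem}

Although $L$ is arbitrary, the hypothesis that $G$ is reductive cannot be removed. The system $\dot x=-x+u$, $|u|\leq1$, satisfies (i) and (ii) for the affine group of the line, and it is not controllable.

\section{Controllability of Affine Systems}

In this section we return to the system $\Sigma$ on a connected semisimple group $G$ with finite center. The group $G\times G$ acts on $G$ by $(a,b)\cdot g=agb^{-1}$, and the reachable set from $g$ is $\SC\cdot g$.

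Let $\fl\subset\fg\times\fg$ be the Lie algebra generated by the pairs $(A_u,B_u)$, $u\in U$. Let $L$ be its connected group and $S$ the interior of $\SC$ in $L$. By \cite{JSu}, $S$ is dense in $\SC$. Also $S\SC\cup\SC S\subset S$. Hence $\Sigma$ is controllable if and only if $S$ is transitive on $G$. We denote by $L_i$ and $S_i$ the projections of $L$ and $S$ to the two factors. Thus $\Sigma_i$ satisfies the rank condition when $L_i=G$, and is controllable when $S_i=G$.

If an element of $S$ fixes a point of $\Ad(G)$, one of its powers fixes the finitely many points of $G$ above it. By Proposition \ref{fix}, $\Sigma$ is controllable if and only if its projection to $\Ad(G)$ is, and likewise for $\Sigma_1$ and $\Sigma_2$. So we assume from now on that $G$ is a matrix group. If it is not, all objects below are to be formed in $\Ad(G)$.

\begin{theorem}\label{main}
	An affine system $\Sigma$ on a connected semisimple Lie group $G$ with finite center is controllable if and only if the following two conditions hold:
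	\begin{itemize}
		\item[(i)] there is $(a,b)\in S$ with $a$ conjugate to $b$;
		\item[(ii)] the system induced on $G\times\F(S)$ satisfies the rank condition at every point. Equivalently, if $\fq\subset\fl$ is the isotropy algebra of a point of $\F(S)$, then
		\[
			\{A-\Ad(g)B:(A,B)\in\fq\}=\fg\qquad\mbox{for all } g\in G .
		\]
	\end{itemize}
	Under (ii), condition (i) holds if and only if any two points of some nonempty open subset of $G$ can be joined by a trajectory.
\end{theorem}
\begin{dem}
	Apply Theorem \ref{homog} to $G\times G$ and its diagonal. The pair $(a,b)$ fixes $g$ exactly when $a=gbg^{-1}$. A group is transitive on a connected manifold exactly when all its orbits are open. This gives (i) and both forms of (ii).

	If (ii) holds and an element of $S$ fixes $g$, then $S\cdot g\cap S^{-1}\cdot g$ is an open set as in the last assertion. Conversely, let $g$ belong to such a set. Since $e\in\cl S$, the set contains $s\cdot g$ for some $s\in S$. Then $s's\cdot g=g$ for some $s'\in\SC$, and $s's\in S$.
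\end{dem}

Our next goal is to turn this into a spectral condition. Let $\omega_1,\ldots,\omega_r\in\fa^*$ be the fundamental weights. We write $\xi\prec\eta$ if $\omega_i(\xi)<\omega_i(\eta)$ for all $i$. For $Sl(n;\R)$ we have $\omega_i(\xi)=\xi_1+\cdots+\xi_i$, so this is strict majorization. We say that $\Sigma_1$ {\it outruns} $\Sigma_2$ if
\[
	\lambda(b)\prec\lambda(a)\qquad\mbox{for some } (a,b)\in\SC ,
\]
and symmetrically with the roles exchanged. If the control producing $(a,b)$ in time $t$ is repeated periodically, then $\lambda(a)/t$ and $\lambda(b)/t$ are the vectors of Floquet exponents of $\Sigma_1$ and $\Sigma_2$.

The Cartan projection $\mu(g)\in\cl\fa^+$ is defined by $g\in K\exp(\mu(g))K$. We need three standard facts (see \cite{BQ,Ko}). The functions $\omega_i\circ\mu$ are subadditive. We have $\mu(g^n)/n\to\lambda(g)$. For $\xi,\Lambda\in\cl\fa^+$, the point $\xi$ lies in the convex hull of $\WC\Lambda$ if and only if $\omega_i(\xi)\leq\omega_i(\Lambda)$ for all $i$.

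\begin{theorem}\label{outrun}
	Suppose that $\Sigma_1$ is controllable and that $\fg\times\{0\}\subset\fl$. The following assertions are equivalent:
	\begin{itemize}
		\item[(i)] $\Sigma$ is controllable;
		\item[(ii)] $\Sigma_1$ outruns $\Sigma_2$;
		\item[(iii)] for each nonzero $\chi=\sum c_i\omega_i$ with all $c_i\geq0$, there is $(a,b)\in\SC$ with $\chi(\lambda(b))<\chi(\lambda(a))$.
	\end{itemize}
\end{theorem}
\begin{dem}
	Assume (i). Some element $(a,a)$ of $S$ fixes $e$. Since $L=G\times L_2$, we have $V\times\{a\}\subset S$ for an open neighborhood $V$ of $a$. By Proposition \ref{jordan}(a), the open set $V^n$ contains $a_{\rm h}^n$ for some $n$. So it contains an element $a'$ with $\lambda(a')=n\lambda(a)+\eta$, where $\eta\in\fa^+$ is small. The pair $(a',a^n)\in S$ gives (ii). It is clear that (ii) implies (iii).

	Assume (iii). As $S_1=G$, there are a neighborhood $V$ of $e$ and an element $c_0$ with $V\times\{c_0\}\subset S$. Taking powers, we find that
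	\begin{equation}\label{free}
		\mbox{for each compact } C\subset G \mbox{ there is } c\in G \mbox{ with } C\times\{c\}\subset S .
	\end{equation}
	If $G$ is compact this already gives (i), so let $G$ be noncompact.

	By density, the pairs in (iii) may be taken in $S$. The convex cone generated by the vectors $\lambda(a)-\lambda(b)$, $(a,b)\in S$, meets the open cone $\{\xi: 0\prec\xi\}$, since a separating functional would contradict (iii). So there are finitely many $(a_j,b_j)\in S$ and positive integers $n_j$ with $\sum n_j\lambda(b_j)\prec\sum n_j\lambda(a_j)$. By Proposition \ref{jordan}(a), there is a common $n$ such that all pairs $((a_j)_{\rm h}^{nn_j},b_j^{nn_j})$ lie in $S$. Using these pairs instead, we may assume that
	\[
		a_j=g_j\exp(\lambda(a_j))g_j^{-1},\qquad \sum_j\lambda(b_j)\prec\sum_j\lambda(a_j).
	\]

	Take $c$ from (\ref{free}) for $C=\bigcup_j(Kg_j^{-1}\cup g_jK)$. For a positive integer $l$ put $\Lambda=l\sum_j\lambda(a_j)$ and $d=\prod_j(cb_j^{\,l}c)$. Since $\exp\Lambda=\prod_j(g_j^{-1}a_j^lg_j)$, we have
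	\begin{equation}\label{block}
		K\exp(\Lambda)K\times\{d\}\subset S .
	\end{equation}
	By subadditivity, $\mu(d)\prec\Lambda$ for large $l$. We fix such an $l$.

	Let $\Pi$ be the convex hull of $\WC\Lambda$. By (\ref{block}), $K\exp(\xi)K\times\{d^k\}\subset S$ whenever $\xi$ is a sum of $k$ elements of $\WC\Lambda$. By rounding coefficients, every point of $k\Pi$ is within distance $R=|\WC|\,\|\Lambda\|$ of such a sum. Take $c'$ from (\ref{free}) for the set $K\exp\{\eta\in\fa:\|\eta\|\leq R\}$. Then
	\[
		K\exp(k\Pi)K\times\{c'd^k\}\subset S\qquad\mbox{for all } k\geq1 .
	\]

	Given $g,g'\in G$, put $b=c'd^k$ and $a=g'bg^{-1}$. We have $\omega_i(\mu(a))\leq k\,\omega_i(\mu(d))+O(1)$, so $\mu(a)\in k\Pi$ for large $k$. Then $(a,b)\in S$ and $agb^{-1}=g'$.
\end{dem}

The first corollary includes linear systems and the commuting case of \cite{OSS}.

\begin{corollary}\label{solv}
	Suppose that the linear vector fields of $\Sigma$ generate a solvable Lie algebra and that $\Sigma_1$ satisfies the rank condition. Then $\Sigma$ is controllable if and only if $\Sigma_1$ is controllable and outruns $\Sigma_2$.
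\end{corollary}
\begin{dem}
	The group $L_2$ is solvable. So some derived algebra of $\fl$ lies in $\fg\times\{0\}$, and it still projects onto $\fg$. Hence $L=G\times L_2$ and $\F(S)=\F(S_1)$. By Theorem \ref{outrun}, it remains to show that $S_1=G$ when $\Sigma$ is controllable.

	The isotropy group of $e$ in $L$ is the diagonal copy of $L_2$. By Theorem \ref{main}, $L_2$ is transitive on $\F(S_1)$. Being solvable, it preserves a probability measure there, and this measure has full support. Some $(a,a)$ lies in $S$, and then $a\in L_2\cap S_1$ has an attracting fixed point in $\F(S_1)$. This contradicts Poincar\'e recurrence unless $\F(S_1)$ is a point. By (F3), $S_1=G$.
\end{dem}

\begin{corollary}\label{simple}
	Let $G$ be simple and noncompact, and suppose that $\Sigma_1$ and $\Sigma_2$ satisfy the rank condition. Then $\Sigma$ is controllable if and only if one of these two systems is controllable and outruns the other.
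\end{corollary}
\begin{dem}
	Either $\fl$ is the graph of an automorphism $\theta$ of $\fg$, or $\fl=\fg\times\fg$.

	In the first case both assertions fail. Every automorphism of a nonzero semisimple Lie algebra fixes a nonzero vector (apply \cite{BM} to its semisimple part). So the orbit $L\cdot e$ has dimension less than $\dim G$. Also $\|\lambda(a)\|=\|\lambda(b)\|$ on $L$ for the Killing norm. But $\xi\prec\eta$ in $\cl\fa^+$ implies $\|\eta\|^2-\|\xi\|^2=\langle\eta-\xi,\eta+\xi\rangle>0$, so neither system outruns the other.

	In the second case $\F(S)=\F(S_1)\times\F(S_2)$, by Proposition \ref{flag}(c). Suppose that neither factor is a point. Then the sum of the two standard parabolic subalgebras misses the lowest root space, and so the diagonal is not transitive on $\F(S)$. By Theorem \ref{main} and (F3), controllability of $\Sigma$ thus implies that $\Sigma_1$ or $\Sigma_2$ is controllable. The inversion $g\mapsto g^{-1}$ exchanges their roles, and Theorem \ref{outrun} completes the proof.
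\end{dem}

We close the section with two examples.

\begin{example}{\bf A test by eigenvalues}
	On $Sl(n;\R)$, $n\geq2$, consider
	\[
		\dot g=\Big(A+\sum_{j=1}^m u_jY_j\Big)g-gB,\qquad u\in\R^m,
	\]
	where $A,B$ are traceless and the $Y_j$ generate $\mathfrak{so}(n)$. Let $\sigma_1\geq\cdots\geq\sigma_n$ be the eigenvalues of $A'=(A+A^T)/2$. Let $\beta_1\geq\cdots\geq\beta_n$ be the real parts of the eigenvalues of $B$. The system is controllable if and only if
	\begin{equation}\label{fan}
		\beta_1+\cdots+\beta_k<\sigma_1+\cdots+\sigma_k,\qquad k=1,\ldots,n-1 .
	\end{equation}

	Indeed, if $A'=0$, then (\ref{fan}) fails and $\dim L<\dim G$. Let $A'\neq0$. Then $L_1=G$, because $\mathfrak{so}(n)$ is a maximal subalgebra. Large controls show that $\cl\SC$ contains $SO(n)\times\{e\}$, so $\Sigma_1$ is controllable by (F3). By the Lie product formula, $\cl\SC$ also contains $(\exp A',\exp B)$. Hence (\ref{fan}) implies that $\Sigma_1$ outruns $\Sigma_2$. Conversely, every $A_u$ has symmetric part $A'$, so the norm of $\bigwedge^ka(t)$ is at most $e^{t(\sigma_1+\cdots+\sigma_k)}$. Thus outruning implies (\ref{fan}). Now apply Corollary \ref{solv}.
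\end{example}

\begin{example}{\bf Neither invariant system is controllable}
	Let $G=Sl(2n;\R)$ with $n\geq2$ (compare \cite{ST2,SM2}). Let $(A_u,B_u)$ range over all pairs in which $A_u$ is traceless with nonnegative off-diagonal entries and $B_u\in\mathfrak{sp}(n;\R)$. Then $L=G\times Sp(n;\R)$ and $S=S_1\times Sp(n;\R)$. The matrices in $S_1$ are nonnegative, so neither $\Sigma_1$ nor $\Sigma_2$ is controllable.

	If $A$ is symmetric and traceless with positive off-diagonal entries, then $\exp A\in S_1$, because $\exp$ is a local diffeomorphism at $A$. Put $v=(1,\ldots,1)^T/\sqrt{2n}$ and $w=(e_1-e_2)/\sqrt2$. The choice $A=2n\,vv^T-I$ and Proposition \ref{flag}(c) show that $\F(S)$ is the projective space, on which $Sp(n;\R)$ is transitive. The matrix $A=vv^T-ww^T$ has spectrum $(1,0,\ldots,0,-1)$, so $\exp A$ is conjugate to a symplectic matrix. By Theorem \ref{main}, $\Sigma$ is controllable. So one cannot omit solvability in Corollary \ref{solv}, or the rank condition for $\Sigma_2$ in Corollary \ref{simple}.
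\end{example}

\section{Arbitrary Isotropy Groups}

When the semigroup is open in $G$ itself, the subgroup $H$ need not be algebraic. It may be discrete, for instance. Transitivity on the flag type is then replaced by minimality, which means that all orbits are dense.

\begin{theorem}\label{closed}
	Let $G$ be a connected semisimple Lie group with finite center, $S\subset G$ an open semigroup and $H\subset G$ a closed subgroup. Then $S$ is transitive on $G/H$ if and only if
	\begin{itemize}
		\item[(i)] $\lambda(S)\cap\lambda(H)\neq\emptyset$, and
		\item[(ii)] $H$ acts minimally on $\F(S)$ and on $\F(S^{-1})$.
	\end{itemize}
\end{theorem}
\begin{dem}
	By Proposition \ref{fix}, transitivity is not affected by finite coverings. So we may assume that $G$ is an adjoint group.

	If $S$ is transitive, it meets $H$, which gives (i). The proof of (\ref{minimal}) did not use that $H$ is algebraic. Applied to $S$ and $S^{-1}$, it gives (ii).

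	Assume (i) and (ii). By Proposition \ref{jordan}(b), after conjugating $H$ there is $\gamma\in S\cap H$. Let $y\in\F(S)$ be its attractor and $P_0$ the identity component of $P_y$. Take $K_\fm$ and $s$ from Proposition \ref{coset}, with $L=G$. The group $G^{+,0}(\gamma)$ is the identity component of a parabolic subgroup, and it lies in $P_0$. So it contains $\rad P_y$, and in particular $s$. The Iwasawa decomposition of $P_0/\rad P_y$ gives $P_0=K_\fm G^{+,0}(\gamma)$. If $x_0$ is the origin of $G/H$, Proposition \ref{absorb} now yields
	\[
		Sx_0\supset K_\fm\,s\,G^{+,0}(\gamma)x_0=P_0x_0 .
	\]

	Choose a minimal nonempty closed $H$-invariant subset of the compact manifold $G/P_0$. By (ii) it projects onto $G/P_y$. So its translates under the finite deck group $P_y/P_0$ cover $G/P_0$. These translates are minimal sets, hence equal or disjoint. Since $G/P_0$ is connected, there is only one of them. Thus $HP_0$ is dense in $G$, and so is $P_0H$. This shows that $Sx_0$ is dense.

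	The same argument for $S^{-1}$ and $\gamma^{-1}$ shows that $S^{-1}x_0$ is dense. By Proposition \ref{fix}, $S$ is transitive.
\end{dem}

\end{document}
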